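\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\p}[1]{\left( #1 \right)}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{A Short Proof that Random Shuffling Needs Many Epochs\\ to Beat SGD on Ill-Conditioned Problems}
\author{Claude}
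\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Safran and Shamir showed that on quadratic problems, the worst-case error of without-replacement SGD is essentially that of with-replacement SGD until the number of epochs exceeds the condition number. We give a short, self-contained proof of their lower bounds for single shuffling and for random reshuffling. In both cases the noise of an epoch is a geometrically weighted sum of exchangeable variables with a fixed total, so one elementary variance estimate serves for both. The argument covers every constant step size and uses only two dimensions, which confirms a conjecture of theirs for random reshuffling. A separate short argument recovers their matching upper bounds without concentration inequalities.
\end{abstract}

\section{Introduction}

Suppose that a finite sum
\[
F(\bx)~=~\frac1n\sum_{i=1}^n f_i(\bx)
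\]
is minimized by stochastic gradient descent (SGD), with a budget of $k$ passes over its $n$ components. If $F$ is $\lambda$-strongly convex, the gradients are of size $G$, and components are drawn with replacement, the worst-case error is of order $G^2/(\lambda nk)$ up to log factors. Implementations usually shuffle the components instead, either once (\emph{single shuffling}) or before every pass (\emph{random reshuffling}).

\citet{ss21} determined what shuffling gains on quadratics with commuting Hessians and condition number $\kappa$. Up to log factors, it multiplies the with-replacement rate by
\[
\min\set{1,\frac{\kappa}{k}}\quad\text{(single shuffling)},\qquad\qquad
\min\set{1,\frac{\kappa}{nk}+\frac{\kappa^2}{k^2}}\quad\text{(random reshuffling)}.
\]
Their main result is the pair of lower bounds, which rules out any substantial gain when $k\le\kappa$. Its proof imports a long variance estimate from \citet{ss20}. For random reshuffling it also needs a third coordinate, whose bias is controlled through an alternating binomial series and a coupled recursion for two moments.

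The purpose of this paper is to prove the same theorems more simply (see Table~\ref{table:proofs}). Our contributions are the following:
\begin{itemize}
\item We derive both lower bounds from one lemma, whose proof takes a few lines. The main observation concerns a mixture of quadratic and linear components: the numbers of linear components in the gaps between successive quadratic ones are exchangeable. This gives the bias of an epoch exactly, and puts its variance in the same form as for single shuffling.
\item Since one coordinate now supplies both bias and variance, the random reshuffling bound holds in $\reals^2$ rather than $\reals^3$. \citet[Remark~3]{ss21} conjectured this, and expected it to need a harder proof.
\item We reprove the matching upper bounds, by reading each product of contraction factors as a probability. The lower bounds do not depend on this part.
\end{itemize}
Complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:lemmas}. They use no result from the literature on SGD.

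\begin{table}[t]
\caption{The steps of the original proofs and their replacements. Statement numbers in the middle column refer to \citet{ss21} unless noted otherwise.}
\label{table:proofs}
\begin{center}
\small
\def\arraystretch{1.3}
\begin{tabular}{p{0.19\textwidth}p{0.39\textwidth}p{0.32\textwidth}}
\toprule
Step & Original proof & This paper\\
\midrule
Variance of an epoch & Lemma 1 of \citet{ss20}: a closed form, estimated case by case & Pairing the terms of a sum of squares (\lemref{lem:var})\\
Bias of an epoch & A third coordinate; Proposition 1 and Lemmas 2--4 & The identity in \eqref{eq:mean}\\
From one epoch to $k$ & Proposition 2 and a coupled recursion & The convex combinations in \eqref{eq:convex}\\
Upper bounds & Lemma 1 and Proposition 3, via Hoeffding--Serfling, Bernstein, Azuma and Maclaurin & A second moment computation (\lemref{lem:mark})\\
\bottomrule
\end{tabular}
\end{center}
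\end{table}

\subsection*{Related Work}

The rates proved here are due to \citet{ss21}. So are the hard instances, which build on \citet{ss20} and which we only rebalance for odd $n$. From these papers we also take the use of a low-curvature coordinate to exclude small step sizes, the split into bias and variance, and the reduction of the upper bounds to a scalar recursion. The covariance identity that opens the proof of \lemref{lem:var} is classical for permutation statistics \citep{ww44}, and its special case for random signs is also the starting point of \citet[Lemma~1]{ss20}. The law of the gap sizes is the familiar stars-and-bars distribution \citep[Sec.~II.5]{feller}.

We know of no other proof of these quadratic lower bounds. The recent survey of \citet{survey} lists them as the best available, with the three-dimensional instance for random reshuffling. Larger lower bounds for random reshuffling hold beyond quadratics \citep{rgp20,yrs22,cly23,liu26}. They use piecewise quadratic functions, so they do not imply the theorems below. For $n=2$, \citet{npk26} use one quadratic and one linear component to find the order of the variance of a single epoch at small step sizes. Stationary variances of shuffled SGD have been computed, under approximations, by \citet{ying18} and \citet{de22}.

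\section{Preliminaries}

\textbf{Notation and terminology.} Vectors are written in bold, and $[n]=\set{1,\ldots,n}$. We fix parameters $G>0$ and $\lmax\ge\lambda>0$, and put $\kappa=\lmax/\lambda$. A quadratic is $\lambda$-strongly convex if all eigenvalues of its Hessian are at least $\lambda$, and $\bx^*$ denotes the minimizer of $F$. We write $a\gtrsim b$, or $b\lesssim a$, if $a\ge cb$ for a universal constant $c>0$. Random variables are \emph{exchangeable} if permuting them preserves their joint law.

\textbf{SGD.} Given a step size $\eta>0$ and a permutation $\sigma$ of $[n]$, an \emph{epoch} applies the updates $\bx\leftarrow\bx-\eta\nabla f_{\sigma(j)}(\bx)$ for $j=1,\ldots,n$. Single shuffling uses one uniformly random permutation in all epochs, and random reshuffling uses independent ones. The initial point is $\bx_0$, and $\bx_t$ is the iterate after $t$ epochs.

\section{Lower Bounds}\label{sec:lower}

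We work with the function class of \citet[Assumption~1]{ss21}. Their additional requirement that $nk$ be large compared to the condition number will not be needed.

\begin{assumption}[Lower Bounds Assumption]\label{as:lower}
The average $F=\frac1n\sum_i f_i$ is $\lambda$-strongly convex, and $f_i(\bx)=\sum_j\p{\frac12a_{ij}x_j^2-b_{ij}x_j}$ with $a_{ij}\in\set{0}\cup[\lambda,\lmax]$ and $|b_{ij}|\le G/2$. The initial point satisfies $\norm{\nabla F(\bx_0)}\le G$.
\end{assumption}

\begin{theorem}[Single Shuffling Lower Bound]\label{thm:ss}
Let $n\ge2$ and $\kappa\ge1$. There is an instance on $\reals^2$ that satisfies Assumption~\ref{as:lower} and has $\min F=0$, such that for all $k\ge1$ and $\eta>0$, single shuffling gives
\[
\E[F(\bx_k)]~\gtrsim~\frac{G^2}{\lambda nk}\cdot\min\set{1,\frac{\kappa}{k}}.
\]
\end{theorem}

\begin{theorem}[Random Reshuffling Lower Bound]\label{thm:rr}
Let $n\ge2$ and $\kappa\ge2$. There is an instance on $\reals^2$ that satisfies Assumption~\ref{as:lower} and has $\min F=0$, such that for all $k\ge1$ and $\eta>0$, random reshuffling gives
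\[
\E[F(\bx_k)]~\gtrsim~\frac{G^2}{\lambda nk}\cdot\min\set{1,\frac{\kappa}{nk}+\frac{\kappa^2}{k^2}}.
\]
\end{theorem}

The condition $\kappa\ge2$ is implicit in the original theorem (see Remark~\ref{rem:kappa}). To obtain the original statement on $\reals^3$, add $\frac\lambda2x_3^2$ to every component and start from $x_3=0$.

To define the instances, let $m=\lceil n/2\rceil$, $\ell=\lfloor n/2\rfloor$ and $\theta=\ell/m\in[\frac12,1]$, and set
\begin{equation}\label{eq:instance}
f_i(\bx)=\frac\lambda2x_1^2+\frac{a_i}2x_2^2-\frac G2\beta_ix_2,\qquad
\beta_i=\begin{cases}\theta&i\le m\\-1&i>m\end{cases},\qquad
\bx_0=\p{\frac G{2\lambda},\frac G{2\lmax}}.
\end{equation}
For \thmref{thm:ss}, take $a_i=\lmax$ for all $i$. For \thmref{thm:rr}, take $a_i=\lmax$ for $i\le m$ (the \emph{curved} components) and $a_i=0$ for $i>m$ (the \emph{flat} ones). For even $n$ these are, up to sign, the instances used in the experiments of \citet{ss21}.

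Since $\sum_i\beta_i=0$, we have $F(\bx)=\frac\lambda2x_1^2+\frac{\bar a}2x_2^2$, where $\bar a=\lmax$ in the first instance and $\bar a=\frac mn\lmax\ge\frac12\lmax$ in the second. Hence $\lambda\le\bar a\le\lmax$ in both theorems, and Assumption~\ref{as:lower} holds.

The proofs appear in Appendices~\ref{sub:setup}--\ref{sub:rr} and follow one plan. The first coordinate barely moves unless $\eta\gtrsim1/(\lambda nk)$. The second coordinate has an error floor, which increases with $\eta$ and holds after any number of epochs. Evaluating the floor at the smallest useful step size gives the theorems.

\begin{remark}[The Condition $\kappa\ge2$]\label{rem:kappa}
Our proof of the inequality in \thmref{thm:rr} works for every $\kappa\ge1$. The condition $\kappa\ge2$ serves only to make $F$ $\lambda$-strongly convex, and the original instance needs it for the same reason, since its third coordinate has curvature $\lmax/2$.

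Some such condition is necessary. If $\kappa=1$, Assumption~\ref{as:lower} forces all $a_{ij}=\lambda$. With $n,G,\lambda$ fixed, the noise of an epoch then has mean zero and size $O(\eta^2)$, so the error of random reshuffling is $O(e^{-2\eta\lambda nk}+k\eta^4)$. For $\eta=2\log(k)/(\lambda nk)$, this is $o(1/k^2)$.
\end{remark}

\section{Matching Upper Bounds}\label{sec:upper}

The lower bounds are tight up to log factors in any fixed dimension, over the class of \citet[Assumption~2]{ss21}.

\begin{assumption}[Upper Bounds Assumption]\label{as:upper}
We have $n\ge2$ and $f_i(\bx)=\frac12\bx^\top A_i\bx-\bb_i^\top\bx$ on $\reals^d$, where the $A_i$ are commuting symmetric matrices with $0\preceq A_i\preceq LI$ and $\lambda I\preceq\frac1n\sum_iA_i\preceq\lmax I$. In addition, $\norm{\nabla f_i(\bx^*)}\le G$ for all $i$, $\norm{\nabla F(\bx_0)}\le G$, and $L\log(nk)\le\lambda nk$.
\end{assumption}

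\begin{theorem}[Single Shuffling Upper Bound]\label{thm:ssup}
Under Assumption~\ref{as:upper}, single shuffling with $\eta=\frac{\log(nk)}{\lambda nk}$ gives
\[
\E[F(\bx_k)]-F(\bx^*)~\lesssim~d\log^2(nk)\cdot\frac{G^2}{\lambda nk}\cdot\min\set{1,\frac\kappa k}.
\]
\end{theorem}

\begin{theorem}[Random Reshuffling Upper Bound]\label{thm:rrup}
Under Assumption~\ref{as:upper}, random reshuffling with $\eta=\frac{\log(nk)}{\lambda nk}$ gives
\[
\E[F(\bx_k)]-F(\bx^*)~\lesssim~d\log^3(nk)\cdot\frac{G^2}{\lambda nk}\cdot\min\set{1,\frac{\kappa}{nk}+\frac{\kappa^2}{k^2}}.
\]
\end{theorem}

Both are proved in Appendix~\ref{sub:upper}. In one dimension, multiplying the iterate by $1-\eta a_i$ has the same average effect as resetting it to zero with probability $\eta a_i$. The noise of an epoch is therefore an average of unweighted sums, each running from the last reset to the end of the epoch. The first two moments of such a sum are easy to compute.

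\begin{remark}[Bounds with High Probability]
\citet{ss21} also describe high-probability variants of their upper bounds. We prove their four main theorems, all of which are in expectation, and do not treat these variants.
\end{remark}

\section{Discussion}

The lower bounds use little about a random permutation beyond its symmetry. The two sampling schemes differ mainly in how noise accumulates. If an epoch contracts by a factor $S$, then in the long run its variance is multiplied by $1/(1-S)^2$ when the permutation is reused, and by $1/(1-S^2)$ when it is redrawn. At the critical step size $1-S$ is of order $\min\set{1,\kappa/k}$, which accounts for the terms $\kappa/k$ and $\kappa^2/k^2$. The remaining term $\kappa/(nk)$ is the bias, which arises because $m$ curved components create $m+1$ gaps.

Like the original analysis, ours concerns the last iterate and a constant step size, and the upper bounds need commuting Hessians. It would be interesting to find a substitute for the random resets when the Hessians do not commute.

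\appendix

\section{Proofs}\label{app:proofs}

\subsection{Setup for the Lower Bounds}\label{sub:setup}

Consider either instance in \eqref{eq:instance}, and write
\[
\alpha=\eta\lmax,\qquad q=1-\alpha,\qquad\rho=\min\set{1,n\alpha}.
\]
The first coordinate of $\bx_k$ is $(1-\eta\lambda)^{nk}\frac G{2\lambda}$. If $\eta\lambda nk\le\frac12$, this is at least $\frac G{4\lambda}$ by Bernoulli's inequality, so $F(\bx_k)\ge\frac{G^2}{32\lambda}$ and both theorems hold. We may therefore assume that $\alpha\ge\frac{\kappa}{2nk}$.

Rescale the second coordinate as $u=2\lmax x_2/G$, and let $u_t$ be its value after $t$ epochs. Then $u_0=1$, a step on $f_i$ maps $u$ to $(1-\eta a_i)u+\alpha\beta_i$, and
\[
F(\bx_k)~\ge~\frac{G^2}{16\lmax}\,u_k^2~\ge~\frac{G^2}{32\lambda nk}\cdot\frac{u_k^2}{\alpha}.
\]
Using $\alpha\ge\frac\kappa{2nk}$ once more, it suffices to prove the error floors
\begin{align}
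\E[u_k^2]~&\gtrsim~\alpha\cdot\min\set{1,n\alpha}&&\text{for \thmref{thm:ss}},\label{eq:ssgoal}\\
\E[u_k^2]~&\gtrsim~\alpha\cdot\min\set{1,\alpha+(n\alpha)^2}&&\text{for \thmref{thm:rr}}.\label{eq:rrgoal}
\end{align}
Both rest on the following lemma, proved in Appendix~\ref{sub:var}.

\begin{lemma}\label{lem:var}
Let $p\ge n/2$, and let $\xi_0,\ldots,\xi_p$ be exchangeable random variables of variance $v$ whose sum is constant. Then for every $\alpha>0$,
\[
\Var\p{\sum_{i=0}^pq^i\xi_i}~\ge~\frac{v\rho^3}{500\,\alpha}.
\]
\end{lemma}

\subsection{Proof of \thmref{thm:ss}}\label{sub:ss}

Every epoch maps $u$ to $q^nu+\alpha X$, with the same random variable $X=\sum_{i=0}^{n-1}q^i\beta_{\sigma(n-i)}$. The variables $\beta_{\sigma(j)}$ are exchangeable, sum to zero, and have absolute value at least $\frac12$. Thus $\E[X]=0$, and \lemref{lem:var} with $p=n-1$ gives $\Var(X)\gtrsim\rho^3/\alpha$. Put $s=\E[u_k]=q^{nk}$.

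If $\alpha\ge2$, then $|q|\ge1$ and $\E[u_k^2]\ge s^2\ge|q|\ge\alpha/2$. If $\alpha<2$, then $|q|<1$, so $1-q^n=\alpha\sum_{i<n}q^i$ lies in $(0,2\rho]$. Summing over the epochs gives $u_k=s+(1-s)\frac{\alpha X}{1-q^n}$, and therefore
\[
\E[u_k^2]~=~s^2+(1-s)^2\,\frac{\alpha^2\Var(X)}{(1-q^n)^2}~\gtrsim~s^2+(1-s)^2\alpha\rho~\ge~\frac{\alpha\rho}4.
\]
The last step uses $\alpha\rho\le2$ and $s^2+(1-s)^2\ge\frac12$. This proves \eqref{eq:ssgoal}.\qed

\subsection{Proof of \thmref{thm:rr}}\label{sub:rr}

\paragraph{One epoch.} A curved step maps $u$ to $qu+\alpha\theta$, and a flat step maps $u$ to $u-\alpha$. For $i=0,\ldots,m$, let $\xi_i$ be the number of flat components that have exactly $i$ curved components after them in the epoch. The epoch then maps $u$ to $Su+\alpha X$, where
\[
S=q^m,\qquad X=\theta\sum_{i=0}^{m-1}q^i-\sum_{i=0}^mq^i\xi_i.
\]
Each tuple of $m+1$ nonnegative integers with sum $\ell$ equals $(\xi_0,\ldots,\xi_m)$ for exactly $m!\,\ell!$ permutations. So the $\xi_i$ are exchangeable, with sum $\ell$ and mean $\frac\ell{m+1}\ge\frac13$. We have $\xi_0=0$ whenever the last component is curved, which has probability $\frac mn\ge\frac12$. Hence $\Var(\xi_0)\ge\frac1{18}$, and \lemref{lem:var} with $p=m$ gives
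\[
\Var(X)~\gtrsim~\rho^3/\alpha.
\]
Let $\bar q$ be the average of $1,q,\ldots,q^m$. Since $\theta m=\ell$,
\begin{equation}\label{eq:mean}
\E[X]~=~\theta\big((m+1)\bar q-S\big)-\ell\bar q~=~\theta(\bar q-S).
\end{equation}

\paragraph{All epochs.} The epochs use independent copies of $X$. If $\alpha\ge1$, the last epoch alone gives $\E[u_k^2]\ge\alpha^2\Var(X)\gtrsim\alpha$, as required. So let $\alpha<1$. Then $0<S<1$, and summing geometric series gives
\begin{equation}\label{eq:convex}
\E[u_k]=S^k+(1-S^k)\mu,\qquad\Var(u_k)=(1-S^{2k})V,
\end{equation}
where
\[
\mu=\frac{\alpha\,\E[X]}{1-S}~\ge~\frac\alpha2\cdot\frac{\sqrt S}{1+\sqrt S},\qquad\qquad
V=\frac{\alpha^2\Var(X)}{1-S^2}~\gtrsim~\alpha\rho^2.
\]
The first estimate follows from \eqref{eq:mean} and the AM-GM inequality $\bar q\ge\sqrt S$. The second follows from $1-S^2\le2(1-S)\le2\rho$. As $\mu\ge0$, \eqref{eq:convex} yields
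\[
\E[u_k^2]~\ge~S^{2k}+(1-S^{2k})V~\ge~\min\set{1,V}~\gtrsim~\alpha\rho^2.
\]
If $n\alpha\ge1$, this is \eqref{eq:rrgoal}. Otherwise $S\ge1-m\alpha\ge1-\frac mn\ge\frac13$, so $\mu\ge\alpha/6$, and \eqref{eq:convex} also yields $\E[u_k]\ge\min\set{1,\mu}\ge\alpha/6$. The two bounds together give $\E[u_k^2]\gtrsim\alpha^2+\alpha(n\alpha)^2$, which proves \eqref{eq:rrgoal}.\qed

\subsection{Proofs of \thmref{thm:ssup} and \thmref{thm:rrup}}\label{sub:upper}

We use the following counterpart of \lemref{lem:var}, proved in Appendix~\ref{sub:mark}.

\begin{lemma}\label{lem:mark}
Let $\alpha_1,\ldots,\alpha_n\in[0,1]$ have average $\bar\alpha>0$, and put $\rho=\min\set{1,n\bar\alpha}$. Let $\beta_1,\ldots,\beta_n\in[-1,1]$ have sum zero. For a uniformly random permutation $\sigma$, the variable
\[
X=\sum_{j=1}^n\beta_{\sigma(j)}\prod_{i=j+1}^n(1-\alpha_{\sigma(i)})
\]
satisfies $|\E[X]|\le\rho$ and $\E[X^2]\le14\rho^3/\bar\alpha$.
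\end{lemma}

Commuting symmetric matrices have a common orthonormal eigenbasis. In this basis, with the origin at $\bx^*$, both SGD and $F-F(\bx^*)$ split into $d$ scalar problems. Fix one of them, with variable $y$. Up to additive constants, its components are $\frac{a_i}2y^2-G\beta_iy$, where $|\beta_i|\le1$ and $\sum_i\beta_i=0$. The average $\bar a$ of the $a_i$ lies in $[\lambda,\lmax]$, and we have $|\bar ay_0|\le G$ and $\alpha_i:=\eta a_i\in[0,1]$.

Epoch $t$ maps $y$ to $Sy+\eta GX_t$, where $S=\prod_i(1-\alpha_i)$ and $X_t$ is the variable of \lemref{lem:mark} for that epoch's permutation. From $0\le S\le e^{-n\bar\alpha}$ we get $1-S\ge\rho/2$ and $S^k\le\frac1{nk}$. Writing $W=\sum_{t=1}^kS^{k-t}X_t$, we have $y_k=S^ky_0+\eta GW$, so the error in this coordinate is
\begin{equation}\label{eq:upper}
\frac{\bar a}2\,\E[y_k^2]~\le~\bar aS^{2k}y_0^2+\bar a\eta^2G^2\,\E[W^2]~\le~\frac{G^2}{\lambda nk}\p{\frac1{nk}+\log(nk)\cdot\bar\alpha\,\E[W^2]}.
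\end{equation}
The $X_t$ are equal under single shuffling and independent under random reshuffling. By \lemref{lem:mark},
\begin{align*}
\bar\alpha\,\E[W^2]~&\le~\frac{\bar\alpha\,\E[X^2]}{(1-S)^2}~\le~56\rho&&\text{(single shuffling)},\\
\bar\alpha\,\E[W^2]~&\le~\frac{\bar\alpha\,(\E[X])^2}{(1-S)^2}+\frac{\bar\alpha\,\E[X^2]}{1-S^2}~\le~4\bar\alpha+28\rho^2&&\text{(random reshuffling)}.
\end{align*}
Finally, $\rho\le\min\{1,\frac{\kappa\log(nk)}k\}$, $\bar\alpha\le\min\{1,\frac{\kappa\log(nk)}{nk}\}$ and $\frac1{nk}\le\min\{1,\frac\kappa{nk}\}$. Substituting into \eqref{eq:upper} and summing over the $d$ coordinates proves both theorems.\qed

\section{Technical Lemmas}\label{app:lemmas}

\subsection{Proof of \lemref{lem:var}}\label{sub:var}

Since $\Cov(\xi_i,\sum_j\xi_j)=0$, exchangeability gives $\Cov(\xi_i,\xi_j)=-v/p$ for $i\ne j$. Let $w_i=q^i-\frac1{p+1}\sum_{j=0}^pq^j$. Replacing the weights $q^i$ by $w_i$ shifts the weighted sum by a constant, and $\sum_iw_i=0$, so
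\[
\Var\p{\sum_iq^i\xi_i}~=~v\sum_iw_i^2-\frac vp\sum_{i\ne j}w_iw_j~=~v\p{1+\frac1p}\sum_iw_i^2.
\]
We bound the last sum using $w_i^2+w_j^2\ge\frac12(q^i-q^j)^2$. If $\alpha\ge1$, the pair $(0,1)$ alone contributes at least $\frac{\alpha^2}2\ge\frac{\rho^3}{2\alpha}$. If $\alpha<1$, let $r=\lceil p/2\rceil\ge n/4$. The pairs $(i,i+r)$ with $0\le i<r$ are disjoint, so
\[
\sum_iw_i^2~\ge~\frac12\sum_{i=0}^{r-1}(q^i-q^{i+r})^2~=~\frac{(1-q^r)^2}2\cdot\frac{1-q^{2r}}{1-q^2}~\ge~\frac{(1-q^r)^3}{4\alpha}.
\]
It remains to note that $q^r\le e^{-n\alpha/4}\le\frac4{4+n\alpha}$, whence $1-q^r\ge\rho/5$.\qed

\subsection{Proof of \lemref{lem:mark}}\label{sub:mark}

Mark each index $i$ with probability $\alpha_i$, independently of the other indices and of $\sigma$. Let $M$ be the marked set and $h=|M|$, so that $\Pr[h\ge1]\le\rho$ by a union bound. Let $Z$ be the sum of $\beta_i$ over all $i$ that have no marked index after them in the order $\sigma$. Then $X=\E[Z\mid\sigma]$, and $Z=\sum_i\beta_i=0$ when $h=0$.

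Condition on $M$ with $h\ge1$, and put $B=\sum_{i\in M}\beta_i=-\sum_{i\notin M}\beta_i$, so $|B|\le h$. Write $Z=Z_1+Z_2$, where $Z_1$ comes from the last marked index and $Z_2$ from the unmarked indices after it. The last marked index is uniform on $M$. A given unmarked index follows all of $M$ with probability $\frac1{h+1}$, and two given ones both do so with probability $\frac2{(h+1)(h+2)}$. Therefore
\begin{align*}
\E[Z\mid M]~&=~\frac Bh-\frac B{h+1}~\in~[-1,1],\\
\E[Z_2^2\mid M]~&=~\frac{\sum_{i\notin M}\beta_i^2}{h+1}+\frac{2\big(B^2-\sum_{i\notin M}\beta_i^2\big)}{(h+1)(h+2)}~\le~\frac n{h+1}+2.
\end{align*}
The first line gives $|\E[X]|\le\Pr[h\ge1]\le\rho$. The second, with $Z^2\le2+2Z_2^2$ and $h+1\le2n$, gives $\E[Z^2\mid M]\le\frac{14n}{h+1}$. To average over $M$, note that
\[
\E\left[\frac1{h+1}\right]~=~\int_0^1\E[(1-t)^h]\,dt~=~\int_0^1\prod_{i=1}^n(1-t\alpha_i)\,dt~\le~\int_0^1e^{-tn\bar\alpha}\,dt~\le~\frac1{n\bar\alpha}.
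\]
Since $Z$ vanishes outside an event of probability at most $n\bar\alpha$, we obtain $\E[Z^2]\le14n\min\set{n\bar\alpha,\frac1{n\bar\alpha}}=14\rho^2/\bar\alpha$. By the Cauchy--Schwarz inequality, $X^2\le\Pr[h\ge1]\cdot\E[Z^2\mid\sigma]$, and so $\E[X^2]\le14\rho^3/\bar\alpha$.\qed

\end{document}
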